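# δ-Level Coherent State Synchronization with Latency: A Sharp log log N Law for Undirected Networks of Neutrally Stable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much of scalable δ-level coherent state synchronization survives when each measurement and each exchange between neighbors takes a time $h>0$. The network consists of $N$ identical linear agents, its weighted in-degrees are at most one, and the disturbances are bounded by $W$. Suppose that the disturbances reach a mode which is not asymptotically stable. We show that every deterministic protocol then has a coherency level of order at least $\log\log N$ on certain undirected trees, even if it knows the tree and $W$. For stabilizable, neutrally stable agents, we construct one scale-free adaptive protocol which, on all undirected graphs, matches this bound at the sampling instants up to a factor $1+o(1)$. It uses unrestricted memory and messages between neighbors. For single integrators, the optimal worst-case level is $(2+o(1))Wh\ln\ln N$, and no linear time-invariant scale-free sampled-data protocol stays within any power of $\ln\ln N$.

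## I. Introduction

A multi-agent system (MAS) subject to persistent disturbances can in general be synchronized only approximately, and a basic question is whether the accuracy must deteriorate as the network grows. Nojavanzadeh, Liu, Saberi and Stoorvogel [1] measure the accuracy at agent $i$ by the norm of $\zeta_i=\sum_j a_{ij}(x_i-x_j)$, called the level of coherency. For stabilizable agents with bounded matched disturbances, their adaptive protocol eventually enforces $\|\zeta_i\|\le\delta$ on every graph, for any prescribed $\delta>0$. Output synchronization is treated in [2]. In both papers the agents react instantaneously.

Any sampled or delayed implementation has a positive latency. The level must then depend on the size of the disturbances, because the most recent ones cannot be counteracted. This leaves open whether the level can remain independent of the network.

Three lines of work give limitations of a related kind.

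1. *Linear feedback with stochastic disturbances.* Scaling laws for error variances on lattices are derived in [3] and [4].
2. *String stability.* Farnam and Sarlette [5] consider a chain of sampled double integrators with identical, possibly nonlinear and communicating controllers. They show that the peak spacing error grows at least linearly with the length of the chain. They leave heterogeneous controllers open.
3. *Gradient clock synchronization.* With uncertain message delays, the offset between neighboring clocks must grow with the diameter [6], and the optimal growth is logarithmic [7]. A recent refinement is given in [8].

These results do not answer our question, for two reasons.

- *Restricted protocols or uncertain measurements.* The first two lines assume linear or identical controllers. The bounds in [6], [7] use uncertainty in the measured offsets, whereas our measurements are exact.
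- *A different error.* The arguments of [5]–[7] force a large difference across an edge by building up a slope along a path. On an undirected path, a constant slope gives $\zeta_i=0$ at all interior nodes.

We show that the coherency level of [1] obeys a different law, which to our knowledge is new. We normalize the weighted in-degrees to be at most one. There are three contributions.

1. We prove a lower bound of order $\log\log N$ on undirected trees, for every linear agent whose disturbance response does not decay. It covers nonlinear, time-varying, heterogeneous and collaborative protocols (Theorem 1). Thus the network-independent level of [1] does not survive any positive latency, even with a known disturbance bound.
2. For stabilizable, neutrally stable agents on undirected graphs, we attain the bound with a scale-free adaptive protocol. At the sampling instants the leading constant is also attained (Theorem 2 and Corollary 1). The protocol exchanges messages between neighbors, and its memory and message length grow with time.
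3. For single integrators, we show that linear time-invariant scale-free sampled-data protocols cannot attain this rate (Theorem 3).

For comparison, Theorem 4 computes the worst case over directed graphs for controllable agents. When both results apply, the worst undirected network with $N$ agents is asymptotically as hard as the worst directed network with $\ln N$ agents.

Several of our tools are borrowed. Comparing executions that an agent cannot distinguish is standard in clock synchronization [6], [7], and finite propagation speed is the mechanism of [5]. Designing the closed-loop response to reconstructed disturbances follows [9], [10]. The Chebyshev approximation of powers of a stochastic matrix is Carne's [11]; see also [12]. The use of a nondecreasing parameter with a dead zone is taken from [1].

### Preliminaries on graph theory

Vectors carry the Euclidean norm, and $\|w\|_\infty=\max_i\sup_t\|w_i(t)\|$. A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ indicates an edge from $j$ to $i$. It is undirected if $a_{ij}=a_{ji}$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\ne i$.

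We write $\operatorname{dist}(j,i)$ for the least number of edges in a path from $j$ to $i$, and
$$\mathcal B(i,r)=\{j:\operatorname{dist}(j,i)\le r\}.$$
This set is empty for $r<0$. We suppress Kronecker products: $N\times N$ matrices act on the agent index, and $n\times n$ matrices act on the state of each agent.

## II. Problem formulation

The agents and their measurements are
$$\dot x_i=Ax_i+Bu_i+Ew_i,\qquad \zeta_i=\sum_{j=1}^N\ell_{ij}x_j,\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbb R^n$. We fix $h>0$ and $W>0$. A measurable disturbance is *admissible* if $\|w\|_\infty\le W$. Multiplying all weights by a constant rescales $\zeta$, so we normalize them.

**Definition 1.** $\mathbb G^N$ is the set of graphs with $N$ nodes and $\ell_{ii}\le1$ for all $i$. Its subset of undirected graphs is $\mathbb G^N_u$. No connectivity is required.

For these graphs, $D=I-L$ is row-stochastic.

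**Definition 2.** A *protocol with latency $h$* specifies, for every $i$ and every $k\ge0$, an integrable input $u_i$ on $[kh,(k+1)h)$ as a function of the records
$$\zeta_j\big|_{[0,\,(k-\operatorname{dist}(j,i))h]},\qquad j\in\mathcal B(i,k).$$
These functions are arbitrary. In particular, they may depend on $i$, $k$, $W$ and the graph.

**Remark 1.** Definition 2 includes every protocol of the form considered in [1] when it is run with sampling period $h$, or with a measurement or input delay of at least $h$. It also allows messages of unlimited length which cross one edge per period. As in [1], the only measured signals are the $\zeta_j$.

**Definition 3.** The *coherency level* of a protocol $\mathcal P$ on a graph $\mathcal G$ is
$$\delta(\mathcal P,\mathcal G)=\sup_{x(0)}\ \sup_{\|w\|_\infty\le W}\ \limsup_{k\to\infty}\ \max_i\|\zeta_i(kh)\|.$$

If $\delta<\delta(\mathcal P,\mathcal G)$, then δ-level coherent state synchronization in the sense of [1] fails.

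**Problem 1.** Determine the growth of
$$\delta_u(N)=\sup_{\mathcal G\in\mathbb G_u^N}\ \inf_{\mathcal P}\ \delta(\mathcal P,\mathcal G),$$
where $\mathcal P$ ranges over all protocols with latency $h$. Find, if possible, a protocol which attains this growth and is *scale-free*, meaning that its design uses only the agent model and $h$.

We use the following conditions. Each result states which of them it needs.

**Assumption 1.**

1. $e^{At}E$ does not tend to zero as $t\to\infty$.
2. $(A,B)$ is stabilizable.
3. $A$ is neutrally stable, that is, $\sup_{t\ge0}\|e^{At}\|<\infty$.

Our bounds are expressed through
$$b_r(c)=\int_{(r-1)h}^{rh}\|E^Te^{A^Tt}c\|\,dt,\qquad \Psi(\tau)=2\max_{\|c\|=1}\sum_{1\le r\le\tau}\frac{b_r(c)}r .\tag{2}$$
Under Assumption 1.1 we have $\Psi(\tau)\ge c_0\ln\tau$ for some $c_0>0$, by Lemma 6 in the appendix. Under Assumption 1.3 we have $b_r(c)\le\bar b\|c\|$ for a constant $\bar b$. Under both, $\Psi(\tau)$ is of order $\ln\tau$.

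## III. A lower bound for all protocols

Let $\Delta\ge2$, $H\ge4$ and $N\ge\Delta^{H+1}$ be integers. Take the rooted tree of depth $H$ in which every node above depth $H$ has $\Delta$ children. Attach a path to one leaf so that there are exactly $N$ nodes, and give every edge the weight $1/(\Delta+1)$. We call this tree $\mathcal T(\Delta,H,N)$. It belongs to $\mathbb G^N_u$. The depth of a node $v$ is denoted by $\lambda(v)$.

**Theorem 1.** *Consider the MAS (1), with arbitrary $(A,B,E)$, on $\mathcal T(\Delta,H,N)$. For every protocol with latency $h$, every initial state and every unit vector $c$, there is an admissible disturbance such that*
$$\max_i\|\zeta_i(kh)\|\ \ge\ 2W\,\frac{\Delta-1}{\Delta+3}\sum_{1\le r\le H/4}b_r(c)\Big(\frac1r-\frac4H\Big)\tag{3}$$
*for infinitely many $k$.*

**Remark 2.** Take $\Delta=2$ and $H=\lfloor\log_2N\rfloor-1$, and keep only the terms with $r\le H/8$. Then (3) gives $\delta(\mathcal P,\mathcal T)\ge W\Psi(H/8)/10$. Under Assumption 1.1, the level is therefore of order at least $\ln\ln N$ already on trees of maximum degree three.

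We first describe the disturbances used in the proof. Fix the protocol, the initial state, and an admissible disturbance on $[0,k_0h)$. Let $R\ge1$, $k=k_0+R$ and
$$I_r=[(k-r)h,(k-r+1)h).$$
Let $w^\circ(t)$ be the unit vector in the direction of $E^Te^{A^T(kh-t)}c$, or zero if that vector vanishes. A *profile* $\sigma=(\sigma^1,\dots,\sigma^R)$, with $\sigma^r\in\mathbb R^N$, continues the disturbance by
$$w_j(t)=W\sigma_j^r\,w^\circ(t),\qquad t\in I_r .$$
We call the profile admissible if all its entries lie in $[-1,1]$. For every profile, admissible or not, variation of constants gives
$$c^Tx_i(kh)=F_i(\sigma)+W\sum_{r=1}^Rb_r(c)\,\sigma_i^r .\tag{4}$$
Here $F_i$ collects the contributions of the initial state, the earlier disturbance and the input $u_i$. Lemma 1 below gives two facts, valid on any graph:

- **(L1)** $F_i(\sigma)$ depends only on the values $(L\sigma^r)_j$ with $j\in\mathcal B(i,r-2)$.
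- **(L2)** $\zeta_i(kh)$ depends only on the values $(L\sigma^r)_j$ with $j\in\mathcal B(i,r-1)$.

We will use a profile which is far too large to be admissible, but which no single agent can tell apart from an admissible one. For $r\le H/4$, let $\mathcal M_r$ be the set of multiples of $r$ in $[2r,H-2r+1]$. Then
$$|\mathcal M_r|=\lfloor (H+1)/r\rfloor-3\ \ge\ H/r-4.$$
Define the staircase
$$S^r_v=\kappa\,\big|\{m\in\mathcal M_r:\ m>\lambda(v)\}\big|,\qquad \kappa=\frac{2(\Delta+1)}{\Delta+3}.\tag{5}$$

*Proof of Theorem 1.* Let $R=\lfloor H/4\rfloor$ and $S=(S^1,\dots,S^R)$. It suffices to show that every admissible disturbance on $[0,k_0h)$ has an admissible continuation for which (3) holds at $k=k_0+R$. Repeating this for $k_0=0,R,2R,\dots$ then produces the required disturbance.

By Lemma 2 and (L2), for each node $i$ there is an admissible profile $\sigma[i]$ which gives the same $\zeta_i(kh)$ as $S$. For the same reason, $-\sigma[i]$ gives the same $\zeta_i(kh)$ as $-S$. Let $\gamma$ be the largest value of $\max_j\|\zeta_j(kh)\|$ over these $2N$ admissible profiles. Under each of the profiles $S$ and $-S$, we then have $|c^T\zeta_i(kh)|\le\gamma$ for all $i$ simultaneously.

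Consider either of these two profiles. Let $X_m$ be the average of $c^Tx_i(kh)$ over the nodes of depth $m$. Put $e_m=X_m-X_{m+1}$ and $e_{-1}=0$. For $0\le m<H$, the average of $c^T\zeta_i(kh)$ over the nodes of depth $m$ equals
$$\frac{\Delta e_m-e_{m-1}}{\Delta+1}.$$
By induction on $m$ we get $|e_m|\le\gamma(\Delta+1)/(\Delta-1)$. Hence
$$|X_0-X_H|\le H\gamma\,\frac{\Delta+1}{\Delta-1}.\tag{6}$$

The vector $LS^r$ is supported on the depths from $2r-1$ to $H-2r+1$. It therefore vanishes on $\mathcal B(i,r-2)$ whenever $i$ has depth $0$ or $H$. By (L1), $F_i(S)=F_i(-S)$ for these nodes. Moreover, $S^r$ equals $\kappa|\mathcal M_r|$ at the root and $0$ at depth $H$. By (4), the values of $X_0-X_H$ under $S$ and $-S$ differ by
$$2W\kappa\sum_{r=1}^Rb_r(c)\,|\mathcal M_r| .$$
Comparing this with (6), we obtain
$$\gamma\ \ge\ W\kappa\,\frac{\Delta-1}{\Delta+1}\sum_{r=1}^Rb_r(c)\frac{|\mathcal M_r|}H ,$$
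which is at least the right-hand side of (3). ∎

The first lemma shows that information cannot cross more than one edge per period, even when agents signal through their motion.

**Lemma 1.** *Fix a graph, a protocol with latency $h$, an initial state, a node $i$ and $k\ge0$. Consider two bounded disturbances.*

*(a) If they give the same $(Lw)_j$ on $I_r$ for all $1\le r\le k$ and $j\in\mathcal B(i,r-2)$, then they give the same $u_i$ on $[0,kh)$.*

*(b) If this holds for all $j\in\mathcal B(i,r-1)$, then they give the same $\zeta_i$ on $[0,kh]$.*

*Proof.* We use induction on $k$, for all nodes at once. The case $k=0$ is trivial.

For (a), the input $u_i$ on $[0,kh)$ is determined by the records of $\zeta_j$ on $[0,k'h]$, where $k'=k-1-d\ge0$ and $d=\operatorname{dist}(j,i)$. Counted back from $k'$, the interval $I_r$ has index $r-1-d$. Since
$$\mathcal B(j,r-2-d)\subset\mathcal B(i,r-2),$$
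part (b) for $k'$ shows that these records agree.

For (b), note that $\mathcal B(j,r-2)\subset\mathcal B(i,r-1)$ for each $j\in\mathcal B(i,1)$. By (a), the inputs of all these agents agree on $[0,kh)$. The signal $(Lw)_i$ agrees as well. The claim now follows from
$$\dot\zeta_i=A\zeta_i+B(Lu)_i+E(Lw)_i. \qquad ∎$$

A ball of radius $r$ can contain two steps of $S^r$, so subtracting a constant does not make $S^r$ admissible on it. The next lemma hides one of the steps with a function that is harmonic on the ball. This is what yields the sharp constant.

**Lemma 2.** *For every node $i$ of $\mathcal T(\Delta,H,N)$ and every $r\le H/4$, there is $\sigma\in[-1,1]^N$ with $L\sigma=LS^r$ on $\mathcal B(i,r-1)$.*

*Proof.* Let $U=\mathcal B(i,r)$. It suffices to find a vector $f$ with $Lf=LS^r$ on $\mathcal B(i,r-1)$ whose values on $U$ lie in an interval of length $2$. We then obtain $\sigma$ by subtracting the midpoint of that interval on $U$ and setting $\sigma=0$ outside $U$.

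The depths in $U$ lie in $[\lambda(i)-r,\lambda(i)+r]$. Thus only two multiples of $r$ can produce a step of $S^r$ inside $U$, namely
$$m_1\in[\lambda(i)-r+1,\lambda(i)]\qquad\text{and}\qquad m_2=m_1+r.$$
If at most one of them belongs to $\mathcal M_r$, we take $f=S^r$, since $\kappa\le2$.

Suppose both belong to $\mathcal M_r$. Then $2r\le\lambda(i)\le H-2r$, so every node of $U$ has $\Delta+1$ neighbors. Let $v_1$ be the ancestor of $i$ at depth $m_1$, possibly $i$ itself, and let $v_0$ be the parent of $v_1$. Let $V_1$ consist of $v_1$ and its descendants. Define
$$\varphi_v=\begin{cases}1-\dfrac{\Delta^{-\operatorname{dist}(v,v_1)}}{\Delta+1},&v\in V_1,\\[2mm]\dfrac{\Delta^{-\operatorname{dist}(v,v_0)}}{\Delta+1},&v\notin V_1.\end{cases}$$

We claim that $L\varphi=0$ on $U$. At a node other than $v_0$ and $v_1$, this is the identity
$$\Delta^{1-d}+\Delta\cdot\Delta^{-d-1}=(\Delta+1)\Delta^{-d}.$$
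At $v_0$, the values at the neighbors sum to $\frac{\Delta}{\Delta+1}+\frac1{\Delta+1}=(\Delta+1)\varphi_{v_0}$. At $v_1$, the same computation applies to $1-\varphi$.

On $U$, the vector $S^r/\kappa$ equals a constant plus $\psi$, where $\psi=2$ at depths below $m_1$, $\psi=1$ at depths in $[m_1,m_2)$, and $\psi=0$ at depths of at least $m_2$. On $U\cap V_1$ we have $\psi\in\{0,1\}$.

If $v\in U\setminus V_1$, the path from $i$ to $v$ passes through $v_0\neq i$. Hence $\operatorname{dist}(v_0,v)\le r-1$, and $\lambda(v)\le m_1+r-2<m_2$. So $\psi\in\{1,2\}$ on $U\setminus V_1$.

In both cases
$$1-\frac1{\Delta+1}\ \le\ \psi_v+\varphi_v\ \le\ 2+\frac1{\Delta+1}.$$
The values of $f=S^r+\kappa\varphi$ on $U$ therefore lie in an interval of length $\kappa(\Delta+3)/(\Delta+1)=2$. ∎

## IV. Protocol design

The protocol redistributes each past disturbance over the network. Let
$$M_s(z)=\frac1s\sum_{j=0}^{s-1}z^j .$$
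If a disturbance $d$ is replaced by $M_s(D)d$, its effect on $\zeta$ is $(I-D^s)d/s$. Computing powers of $D$ one at a time allows $s=r$ for a disturbance of age $r$. On an undirected graph, Chebyshev polynomials allow a much larger $s$ once $r$ exceeds a multiple of $\ln N$. The agents do not know $N$, so they find a safe threshold by adaptation.

Below, $T_p$ is the Chebyshev polynomial defined by $T_p(\cos\theta)=\cos p\theta$.

---

**Step 1. Compute the matrices.** Let $\Phi=e^{Ah}$, and let $\Pi$ be the spectral projection of $A$ associated with its eigenvalues on the imaginary axis. Let
$$\Gamma=\int_0^he^{At}BB^Te^{A^Tt}\,dt,$$
with pseudo-inverse $\Gamma^+$. The image of $\Gamma$ is the controllable subspace, so stabilizability gives $\operatorname{Im}\Pi\subset\operatorname{Im}\Gamma$.

**Step 2. Choose the polynomials.** For integers $r,\rho\ge1$, set
$$s=s(r,\rho)=\max\Big\{r,\ \Big\lfloor\frac{r^2}{2\rho+4\ln r}\Big\rfloor\Big\}.$$
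Expand $M_s=\sum_{p\ge0}\pi_pT_p$, and define
$$K_{r,\rho}=\sum_{p<r}\pi_pT_p+\sum_{p\ge r}\pi_p .\tag{7}$$
This polynomial has degree at most $r-1$, and $K_{r,\rho}(1)=1$. Hence there are coefficients $g_p(r,\rho)$ with
$$K_{r,\rho}(z)=1-(1-z)\sum_{p=0}^{r-2}g_p(r,\rho)T_p(z).\tag{8}$$

**Step 3. Run the protocol.** Start with $y_i(0)=\Pi\zeta_i(0)$, $\xi_i(0)=0$, $\mu_i(0)=0$ and $\rho_i(0)=1$. At time $kh$, agent $i$ does the following.

(a) If $k\ge1$, it computes
$$y_i(k)=\Pi\big[\zeta_i(kh)-\Phi\zeta_i((k-1)h)\big]-\sum_j\ell_{ij}\nu_j(k-1).$$

(b) For $0\le q\le k$, it computes $\eta_i^{k-q}(q)$ from the recursion
$$\eta^0(q)=y(q),\qquad\eta^1(q)=D\eta^0(q),\qquad \eta^{p}(q)=2D\eta^{p-1}(q)-\eta^{p-2}(q).$$

(c) If $k\ge1$, it sets
$$\mu_i(k)=\max\Big\{\|y_i(k)\|,\ \max_{j\in\mathcal B(i,1)}\mu_j(k-1)\Big\}.$$
It takes for $\rho_i(k)$ the least integer $\rho\ge\max_{j\in\mathcal B(i,1)}\rho_j(k-1)$ such that
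$$\|\eta_i^{k-q}(q)\|\le e^{\rho}\mu_i(k)\qquad\text{for }1\le q\le k.\tag{9}$$

(d) It computes
$$\xi_i(k+1)=-\sum_{q=0}^k\Phi^{k+1-q}\sum_{p=0}^{k-q}g_p\big(k+2-q,\rho_i(k)\big)\,\eta_i^p(q)$$
and $\nu_i(k)=\xi_i(k+1)-\Phi\xi_i(k)$. It then applies
$$u_i(kh+\theta)=B^Te^{A^T(h-\theta)}\Gamma^+\nu_i(k),\qquad0\le\theta<h.\tag{10}$$

---

At time $kh$, an agent uses its own data and quantities which its neighbors computed at time $(k-1)h$. The protocol therefore has latency $h$. Apart from the two maxima in (c), the data of neighbors enter only through sums $\sum_j\ell_{ij}(\cdot)_j$. The design depends only on $(A,B)$ and $h$.

**Theorem 2.** *Let Assumptions 1.2 and 1.3 hold. There are constants $C$ and $C'$, depending only on $(A,B,E)$ and $h$, with the following property. For every $N\ge3$, every graph in $\mathbb G_u^N$, every initial state and every bounded disturbance, protocol (10) gives*
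$$\limsup_{k\to\infty}\max_i\|\zeta_i(kh)\|\le\big(\Psi(\ln N)+C\big)\|w\|_\infty\tag{11}$$
*and*
$$\limsup_{t\to\infty}\max_i\|\zeta_i(t)\|\le C'\big(\Psi(\ln N)+1\big)\|w\|_\infty.\tag{12}$$
*Moreover, the inputs are bounded and the parameters $\rho_i$ are eventually constant.*

Theorems 1 and 2 together solve Problem 1 under Assumption 1.

**Corollary 1.** *Under Assumption 1, as $N\to\infty$,*
$$\Psi(\ln N)-O(\ln\ln\ln\ln N)\ \le\ \frac{\delta_u(N)}W\ \le\ \Psi(\ln N)+O(1).$$
*In particular, $\delta_u(N)=(1+o(1))W\Psi(\ln N)$, which is of order $\ln\ln N$. The upper bound is achieved by the scale-free protocol (10).*

*Proof of Theorem 2.* Write $W=\|w\|_\infty$. Different connected components do not interact, so we consider one of them. By Lemma 3, its parameters $\rho_i$ eventually equal a common value $\rho\le\lceil\frac12\ln N\rceil\le\ln N$.

Put $d_i(0)=x_i(0)$ and
$$d_i(q)=\int_{(q-1)h}^{qh}e^{A(qh-t)}Ew_i(t)\,dt,\qquad q\ge1 .$$
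By induction, all of $y_i,\eta_i^p,\xi_i,\nu_i$ take values in $\operatorname{Im}\Pi\subset\operatorname{Im}\Gamma$. Thus (10) gives
$$x((k+1)h)=\Phi x(kh)+\nu(k)+d(k+1).\tag{13}$$
It follows that
$$y(q)=L\Pi d(q),\qquad\eta^p(q)=T_p(D)y(q),\qquad x(kh)=\xi(k)+\sum_{q=0}^k\Phi^{k-q}d(q).$$
Using (8), we obtain for all sufficiently large $k$
$$\Pi\zeta(kh)=\sum_{r=1}^{k+1}\Phi^{r-1}K_{r,\rho}(D)\,y(k-r+1).\tag{14}$$
By (7), with $s=s(r,\rho)$,
$$K_{r,\rho}(D)y(q)=\frac1s(I-D^s)\Pi d(q)+\sum_{p\ge r}\pi_p\big(\eta^0(q)-\eta^p(q)\big).\tag{15}$$

We first consider the terms of (14) with $r\le k$, so that $q=k-r+1\ge1$.

*The truncation error.* For $q\ge1$ we have $\|y_j(q)\|\le\beta W$, where $\beta=2\int_0^h\|\Pi e^{At}E\|\,dt$. Hence $\mu_i\le\beta W$ at all times. Inequality (9) is enforced for $\eta_i^p(q)$ at time $(q+p)h$, and $\rho_i$ never exceeds $\rho$. Therefore
$$\|\eta_i^p(q)\|\le e^\rho\beta W\qquad\text{for all }p\ge0,\ q\ge1 .$$
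This includes the iterates that are computed only after time $kh$. By Lemma 4, the last sum in (15) has norm at most $4\beta W/r^2$ at each agent. Since $\Phi^{r-1}$ is bounded, these sums contribute at most a constant times $W$ to (14).

*The main term.* For a unit vector $c$ and every $j$,
$$|c^T\Phi^{r-1}\Pi d_j(k-r+1)|\le Wb_r(\Pi^Tc).$$
Since $D^s$ is row-stochastic, the first terms of (15) contribute at most
$$2W\sum_{r\ge1}\frac{b_r(\Pi^Tc)}{s(r,\rho)}$$
to $c^T\Pi\zeta_i(kh)$. We have $b_r(\Pi^Tc)\le b_r(c)+b_r((I-\Pi)^Tc)$. The second summands add up to at most
$$\beta'=\int_0^\infty\|(I-\Pi)e^{At}E\|\,dt<\infty .$$
Use $s(r,\rho)\ge r$ for $r\le\rho$, and Lemma 4 for $r>\rho$. The contribution is then at most $W(\Psi(\rho)+24\bar b+2\beta')$.

*The remaining terms.* The term $r=k+1$ of (14) contains the initial state. It tends to zero by (15) and Lemma 4, because $\Phi^k$ is bounded, $s(k+1,\rho)\to\infty$ and $\|T_p(D)\|\le1$. The component $(I-\Pi)\zeta_i(kh)$ does not depend on the inputs, and the limit superior of its norm is at most $2\beta'W$. This proves (11).

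Finally, (13) gives
$$(L\nu(k))_i=\zeta_i((k+1)h)-\Phi\zeta_i(kh)-(Ld(k+1))_i .$$
By (10) and (11), this bounds $(Lu)_i$. Integrating $\dot\zeta_i=A\zeta_i+B(Lu)_i+E(Lw)_i$ over one period then gives (12). For large $k$, the vector $\nu(k)$ lies in the image of $L$. The symmetric matrix $L$ is injective on its image, so $\nu$ and $u$ are bounded. ∎

*Proof of Corollary 1.* The upper bound is (11). For the lower bound, let $N$ be large and apply Theorem 1 with
$$\Delta=\lceil\ln\ln N\rceil,\qquad H=\lfloor\ln N/\ln\Delta\rfloor-1,$$
and with $c$ attaining $\Psi(H/4)$. This gives
$$\frac{\delta_u(N)}W\ge\Big(1-\frac4{\Delta+3}\Big)\big(\Psi(H/4)-2\bar b\big).$$
Since $b_r(c)\le\bar b$ for all unit vectors $c$, we have $\Psi(H/4)/\Delta=O(1)$ and
$$\Psi(\ln N)-\Psi(H/4)\le2\bar b\Big(1+\ln\frac{4\ln N}H\Big)=O(\ln\ln\Delta).$$
This proves the lower bound. By Lemma 6, the error terms are $o(\Psi(\ln N))$. ∎

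It remains to show that the adaptation stops and to bound the coefficients.

**Lemma 3.** *On a graph in $\mathbb G_u^N$ with $N\ge3$, the parameters $\rho_i(k)$ are well defined, nondecreasing and at most $\lceil\frac12\ln N\rceil$. On each connected component they eventually equal a common constant.*

*Proof.* The matrix $D$ is symmetric with spectrum in $[-1,1]$, so $\|T_p(D)\|\le1$. Hence row $i$ of $T_p(D)$ has absolute sum at most $\sqrt N$. This row is supported in $\mathcal B(i,p)$. By the recursion for $\mu$, we have $\mu_i(q+p)\ge\|y_j(q)\|$ for all $q\ge1$ and $j\in\mathcal B(i,p)$. Since $\eta^p(q)=T_p(D)y(q)$, we find
$$\|\eta_i^p(q)\|\le\sqrt N\,\mu_i(q+p).$$
Thus (9) holds for every $\rho\ge\frac12\ln N$, and the bound on $\rho_i(k)$ follows by induction on $k$.

The sequences are nondecreasing by construction. Being bounded and integer-valued, they are eventually constant. For two neighbors, each final value is at least the other, so they are equal. ∎

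**Lemma 4.** *The coefficients $\pi_p$ in Step 2 are nonnegative, and*
$$\sum_{p\ge r}\pi_p\le\frac{2e^{-\rho}}{r^2},\qquad\sum_{r>\rho}\frac1{s(r,\rho)}\le12 .$$

*Proof.* Let $Y_j$ be a sum of $j$ independent uniform signs. The identity $\cos^j\theta=\mathbb E\cos(Y_j\theta)$ gives $z^j=\mathbb E\,T_{|Y_j|}(z)$, as in [11]. Hence
$$\pi_p=\frac1s\sum_{j<s}\Pr(|Y_j|=p)\ge0 .$$
If $s=r$, then $\pi_p=0$ for $p\ge r$. Otherwise $r^2/(2s)\ge\rho+2\ln r$, and Hoeffding's inequality $\Pr(|Y_j|\ge r)\le2e^{-r^2/(2j)}$ gives the first bound.

For the second bound, note that $s(r,\rho)\ge r^2/(4\rho+8\ln r)$. The bound follows from $\sum_{r>\rho}r^{-2}\le1/\rho$ and $\sum_{r\ge1}r^{-2}\ln r<1$. ∎

## V. Linear protocols and directed graphs

In this section, we show that Theorem 2 fails if the protocol is required to be linear and time-invariant, or if directed graphs are allowed.

### A. Linear scale-free protocols

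Consider single integrators, $A=0$ and $B=E=1$. A *linear scale-free protocol* holds the input constant on each period, with
$$u(kh)=\sum_{q=0}^kf_q(L)\,\zeta((k-q)h).\tag{16}$$
Here $f_q$ is a real polynomial of degree at most $q$ which does not depend on the graph. This covers identical linear time-invariant controllers of any order, started at rest, which exchange their states through sums $\sum_j\ell_{ij}(\cdot)_j$ once per period.

**Theorem 3.** *For single integrators and any protocol $\mathcal P$ of the form (16), let*
$$\gamma(N)=\sup_{\mathcal G\in\mathbb G_u^N}\frac{\delta(\mathcal P,\mathcal G)}{Wh}.$$
*Then $\limsup_{N\to\infty}\gamma(N)/(\ln\ln N)^a=\infty$ for every $a>0$.*

*Proof.* Suppose that $\gamma(N)=O((\ln\ln N)^a)$. Take $x(0)=0$, and define $d$ as in the proof of Theorem 2. By induction,
$$x(kh)=\sum_{r=1}^kK_r(D)\,d(k-r+1),$$
where $K_1=1$ and
$$K_{r+1}(z)=K_r(z)+h(1-z)\sum_{q=0}^{r-1}f_q(1-z)K_{r-q}(z).$$
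Thus $\deg K_r\le r-1$ and $K_r(1)=1$. The polynomial $Q_r=(1-z)K_r$ has degree at most $r$ and satisfies $Q_r'(1)=-1$. Let $\alpha_r$ be the sum of the absolute values of its coefficients, and let $\varepsilon_r=\max_{[-1,1]}|Q_r|$.

Fix a large integer $R$, a graph in $\mathbb G_u^N$ and a node $i$. After any past, we can choose the next $R$ vectors $d$ in $\{\pm Wh\}^N$ so that all their contributions to $\zeta_i$ have the same sign as the contribution of the past. Repeating this shows that
$$\gamma(N)\ge\sum_{r=1}^R\sum_j\big|[Q_r(D)]_{ij}\big| .\tag{17}$$

First apply (17) to the root of $\mathcal T(4R,R,N_R)$, where $N_R=(4R)^{R+1}$. For $p\le R$, the root row of $D^p$ is a probability vector. Its mass at depth $p$ is at least $(4R/(4R+1))^p\ge3/4$. These parts of the rows have disjoint supports, so the root row of $Q_r(D)$ has absolute sum at least $(\frac34-\frac14)\alpha_r$. Hence
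$$\sum_{r\le R}\alpha_r\le2\gamma(N_R).$$

Next apply (17) to the undirected ring with $8R$ nodes and weights $1/2$. The matrix $Q_r(D)$ is circulant, so each absolute row sum is at least its spectral radius
$$\max_j\big|Q_r\big(\cos(2\pi j/(8R))\big)\big|.$$
By Bernstein's inequality, the derivative of $\theta\mapsto Q_r(\cos\theta)$ is bounded by $R\varepsilon_r$. The spectral radius is therefore at least $(1-\pi/8)\varepsilon_r\ge\varepsilon_r/2$. Hence
$$\sum_{r\le R}\varepsilon_r\le2\gamma(8R).$$

Summing the inequality of Lemma 5 over $r\le R$ gives, for every integer $J\ge1$,
$$\frac{\ln R}{4J^2}\le2\gamma(8R)+2e\,2^{-J}\gamma(N_R).$$
Choose $J=\lceil\log_2(2+\gamma(N_R))\rceil$, so that the last term is at most $2e$. Since $\ln\ln N_R=O(\ln R)$, we have $J=O(\ln\ln R)$. We conclude that $\ln R=O((\ln\ln R)^{a+2})$, which is false. ∎

### B. Directed graphs

On a directed ring, $\zeta_i$ is the difference across a single edge, so growth like that in [5]–[7] is to be expected. The tools above give the exact value. The upper bound uses the minimal polynomial, as in finite-time consensus [13].

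**Theorem 4.** *Let $N\ge2$. On the directed ring with unit weights, every protocol with latency $h$ has coherency level at least $W\Psi(N-1)$, for arbitrary $(A,B,E)$. If $(A,B)$ is controllable, then every graph in $\mathbb G^N$ admits a graph-dependent protocol with latency $h$ and coherency level at most $W\Psi(N-1)$.*

*Proof.* On the ring, $\zeta_i=x_i-x_{i-1}$ with indices modulo $N$. We use the profiles of Section III, with $R=N-1$ and with $c$ attaining $\Psi(N-1)$.

For each integer $m$ we define an admissible profile $\sigma[m]$. The nodes $m-r,\dots,m$ are distinct modulo $N$. On them, let $\sigma^r[m]$ equal $-1$ before the unique multiple of $r$ in $(m-r,m]$, and $+1$ from that multiple on. Let it be zero elsewhere. For integers $j$ with $m-r<j\le m$, the value $(L\sigma^r[m])_j$ is then $2$ if $r$ divides $j$, and $0$ otherwise.

By (L1), $F_m(\sigma[m])=F_m(\sigma[m+1])$. Call this number $P_m$. Under the profile $\sigma[m]$, equation (4) gives
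$$c^T\zeta_m(kh)=P_m-P_{m-1}+2W\sum_{r<N,\ r\mid m}b_r(c).$$
The sequence $P_m$ is periodic with period $N!$. The average of the right-hand side over $m=1,\dots,N!$ is therefore $W\Psi(N-1)$, and some profile achieves at least this value. Repeating the construction, as in Theorem 1, proves the lower bound.

For the upper bound, write the minimal polynomial of $D$ as $(z-1)\chi(z)$. Since the powers of $D$ are bounded, $\chi(1)\neq0$. Controllability makes $\Gamma$ invertible. We can therefore run parts (a), (b) and (d) of Step 3 with $\Pi=I$, replacing $K_{r,\rho}$ by $M_r$ for $r<N$ and by $\chi/\chi(1)$ for $r\ge N$. These polynomials have degree at most $r-1$ and value $1$ at $z=1$. Since $L\chi(D)=0$, identity (14) becomes
$$\zeta(kh)=\sum_{r=1}^{N-1}\frac1r\,\Phi^{r-1}(I-D^r)\,d(k-r+1),\qquad k\ge N-1 .$$
The component of each agent has norm at most $W\Psi(N-1)$. ∎

## VI. Examples

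We evaluate the bounds for three agent models. The worst case over directed graphs refers to Theorem 4.

### A. Single integrators

Here $\Psi(\tau)=2h\sum_{r\le\tau}1/r$. Corollary 1 gives
$$\delta_u(N)=(2+o(1))\,Wh\ln\ln N .$$
The worst case over directed graphs is exactly $2Wh\big(1+\frac12+\dots+\frac1{N-1}\big)$.

The input (10) is constant on each period. Between sampling instants, $\zeta_i$ therefore differs from its linear interpolant by at most $4Wh$. The constant $2$ in the undirected law is thus also sharp when the level is measured in continuous time.

### B. Harmonic oscillators

Let $A=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}$ with $\omega>0$, and let $B=E=(0\ \ 1)^T$. For a unit vector $c$, the integrand in (2) is $|\cos(\omega t+\theta)|$ for some $\theta$, and its mean is $2/\pi$. Summation by parts gives $\Psi(\tau)=\frac{4h}\pi\ln\tau+O(1)$. Hence
$$\delta_u(N)=\Big(\frac4\pi+o(1)\Big)Wh\ln\ln N .$$

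### C. Triple integrators

For the agents simulated in [1], we have $e^{At}E=(t^2/2,\ t,\ 1)^T$, so $\Psi(\tau)\sim h^3\tau^2/2$. The worst case over directed graphs is $(\frac12+o(1))Wh^3N^2$. On binary trees, Remark 2 gives a lower bound of order $(\ln N)^2$. These agents are not neutrally stable, and we do not claim that the latter bound is sharp.

## VII. Conclusion

A positive latency rules out a network-independent coherency level whenever the disturbance response of the agent does not decay. For such agents which are also stabilizable and neutrally stable, the optimal worst-case level at the sampling instants on normalized undirected graphs is $(1+o(1))W\Psi(\ln N)$. One adaptive protocol attains it without knowing the graph, its size or the disturbance bound.

Two questions remain open. The first is the exact growth on undirected graphs for agents that are not neutrally stable. The second is whether the $\ln\ln N$ rate can be attained with bounded memory, or without messages.

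## Appendix

**Lemma 5.** *Let $Q$ be a real polynomial of degree at most $r$ with $|Q'(1)|=1$. Let $\alpha$ be the sum of the absolute values of its coefficients, and let $\varepsilon=\max_{[-1,1]}|Q|$. For every integer $J\ge1$,*
$$\frac1{4rJ^2}\le\varepsilon+e\,2^{-J}\alpha .$$

*Proof.* On the disc $|z-1|\le1/r$ we have $|Q(z)|\le(1+1/r)^r\alpha\le e\alpha$. Let $\tilde Q$ be the Taylor polynomial of $Q$ of degree $J$ at $z=1$. Cauchy's estimates give $|Q-\tilde Q|\le e\alpha2^{-J}$ on $[1-\frac1{2r},1]$.

Markov's inequality states that a polynomial $f$ of degree at most $J$ on an interval of length $l$ satisfies $\max|f'|\le(2J^2/l)\max|f|$. Applied to $\tilde Q$, it gives
$$1=|\tilde Q'(1)|\le4rJ^2\big(\varepsilon+e\alpha2^{-J}\big).\qquad ∎$$

**Lemma 6.** *Under Assumption 1.1, there is $c_0>0$ such that $\Psi(\tau)\ge c_0\ln\tau$ for all $\tau\ge1$.*

*Proof.* The restriction of $A$ to the controllable subspace of $(A,E)$ has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0\ge0$. Take a corresponding left eigenvector of this restriction, and extend it to a linear functional $v^T$ on $\mathbb C^n$, scaled so that $\|v\|=1$. Then
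$$v^Te^{At}E=e^{\lambda_0t}v^TE .$$
Moreover $v^TE\ne0$, since otherwise $v^T$ would vanish on the whole controllable subspace. Hence
$$b_r(\operatorname{Re}v)+b_r(\operatorname{Im}v)\ge h\|E^Tv\|\qquad\text{for all }r.$$
The real and imaginary parts of $v$ have norm at most one, so
$$\Psi(\tau)\ge h\|E^Tv\|\sum_{r\le\tau}\frac1r\ge h\|E^Tv\|\ln\tau.\qquad ∎$$
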